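# The Price of AdaTerm's Degrees-of-Freedom Surrogate: Tight Contamination Bias and a Sharp Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaTerm optimizer of Ilboudo, Kobayashi and Matsubara fits a Student's t-distribution to stochastic gradients. It tunes its robustness by moving the degrees-of-freedom $\nu$ along an upper bound of the likelihood gradient. We determine what such surrogates cost in robustness.

For the population estimator defined by a regular surrogate, with Gaussian gradients and a small outlier ratio $p$, we obtain the maximum bias up to constants in each fixed dimension $d$. If the surrogate exceeds the true gradient by $\kappa/(2\nu)+O(\nu^{-2})$ with $\kappa>0$, the breakdown point is positive exactly when $\kappa<1$. AdaTerm has $\kappa=d$, so its population estimator has breakdown point zero in every dimension. For outliers of norm at most $G$, with $pG^2\ge2$, its maximum bias is $\Theta(\sqrt p\,\ln(pG^2))$ when $d=1$ and $\Theta(pG\,(pG^2)^{-1/(d+1)})$ when $d\ge2$. The ordinary mean has bias $pG$.

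We also prove that the first moment of the unmodified recursion can be given an arbitrarily large bias as its smoothness parameter $\beta$ tends to one.

**Keywords:** Robust optimization; Student's t-distribution; Degrees-of-freedom; Maximum bias; Breakdown point

## 1. Introduction

The exponential moving average in Adam-like optimizers gives a corrupted gradient the same weight as a clean one. A Student's t-model reduces this weight [2], by an amount controlled by the degrees-of-freedom $\nu$. Since the noise ratio is seldom known, AdaTerm [1] learns $\nu$ together with the location and the scale.

To obtain a simple update, the authors of [1] enlarge the likelihood gradient for $\nu$ twice. They first replace the digamma functions with elementary bounds. They then multiply the positive term by the dimension $d$, so that $\nu$ can also increase in large layers. They support the robustness of the result qualitatively and experimentally, note that their regret bound does not capture it, and ask for a theory that does.

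We provide such a theory under Huber's contamination model, for AdaTerm's rule and for a class of alternatives. The digamma bounds change the gradient by only about $1/(2\nu)$, but this turns out to be exactly the critical amount. With any smaller coefficient, the bias stays bounded at small noise ratios.

This study makes four contributions:

1. Matching upper and lower bounds on the population maximum bias of every regular surrogate, for small noise ratios and every outlier magnitude (Theorem 4.2);
2. An integral test that decides which of these surrogates have a positive breakdown point, and that both surrogates of [1] fail (Corollary 4.3);
3. An explicit family of sparse outliers, of size up to exponential in $d$, for which AdaTerm's population estimator equals the contaminated mean whenever $p\le1/10$ (Theorem 4.4);
4. Two results for the unmodified recursion: unbounded bias as $\beta\to1$, and eventual loss of all down-weighting at fixed $\beta$ on smooth finite-sum problems with a compact domain and vanishing learning rates (Theorem 4.5 and Proposition 4.6).

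## 2. Problem statement

### 2.1. Contaminated gradients

Gradients follow the law
$$P=(1-p)\,\mathcal N(0,I_d)+pH,\qquad 0<p\le 1/10,$$
where the outlier law $H$ satisfies $E_H\ln(1+|g|)<\infty$ and $|\cdot|$ is the Euclidean norm. We write $E$, $E_0$ and $E_H$ for expectations under $P$, $\mathcal N(0,I_d)$ and $H$.

The diagonal t-model has location $m\in\mathbb R^d$, scale $v\in\mathbb R^d_{>0}$ and degrees-of-freedom $\nu=kd$. The ratio $k$ is called $\tilde\nu$ in [1]. It has a lower limit $k_0\ge1$, whose default value is $1$, and we put $\nu_0=k_0d$. Define
$$r_i=\frac{(g_i-m_i)^2}{\nu v_i},\quad r=\sum_ir_i,\quad \rho=\frac1{1+r},\quad w=\Big(1+\frac1k\Big)\rho,\quad \chi=w-1-\ln w,$$
$$A=E\ln(1+r),\qquad U_i=E[\rho r_i],\qquad U=\sum_iU_i,\qquad \Phi=E\chi .$$
Then $0<w\le2$, $\chi\ge0$, and
$$\Phi=\tfrac1k-\ln\big(1+\tfrac1k\big)+A-\big(1+\tfrac1k\big)U.\tag{1}$$
The expected log-likelihood is
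$$\ell(m,v,\nu)=\ln\frac{\Gamma(\frac{\nu+d}2)}{\Gamma(\frac\nu2)(\nu\pi)^{d/2}}-\frac12\sum_i\ln v_i-\frac{\nu+d}2A,\tag{2}$$
whose first term is bounded on $\nu\ge1$.

### 2.2. Surrogate gradients

With $\psi$ the digamma function, differentiation gives
$$\partial_\nu\ell=\tfrac12\big(h_*(\nu)-\Phi\big),\qquad h_*(\nu)=\psi\big(\tfrac{\nu+d}2\big)-\psi\big(\tfrac\nu2\big)-\ln\big(1+\tfrac d\nu\big)=O(\nu^{-2}).$$
A *surrogate* replaces $h_*$ with a continuously differentiable function $h\ge h_*$. The two successive surrogates of [1, Section 4.3.3] are
$$h_1(\nu)=\frac{\nu+2d}{\nu(\nu+d)},\qquad h_{\rm A}(\nu)=d\,h_1(\nu)=\frac{k+2}{k(k+1)}.$$
AdaTerm uses $h_{\rm A}$. With $s_i=(g_i-m_i)^2$ and $\Delta_i=\max\{\epsilon^2,\,s_i/k-rv_i\}$, Algorithm 1 of [1] performs the simultaneous updates
$$\begin{aligned}
m&\leftarrow m+(1-\beta)\,\rho\,(g-m),\\
v_i&\leftarrow v_i+(1-\beta)\,\rho\,(s_i+\Delta_i-v_i),\\
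k&\leftarrow k+(1-\beta)\,\bar w^{-1}\big[(k-k_0)(h_{\rm A}-\chi)+\epsilon(1+\chi)\big].
\end{aligned}\tag{3}$$
Since $k\ge1$, the normalizer $\bar w$ is a constant, about $87.3$ in single precision. The recursion preserves $v_i\ge\epsilon^2$ and $k\ge k_0+\epsilon$.

### 2.3. Population estimator and maximum bias

The surrogate gradient is the $\nu$-derivative of $\ell+\frac12\int_{\nu_0}^\nu(h-h_*)$. To isolate its effect, we fit $(m,v)$ exactly at each $\nu$ and set
$$J(\nu)=\max_{m,v}\ell(m,v,\nu)+\frac12\int_{\nu_0}^\nu(h-h_*).$$
Let $(m(\nu),v(\nu))$ be a maximizer. One exists by Lemma A.3, and our results hold for every choice.

AdaTerm starts from its most robust setting and ascends. Accordingly, let
$$\hat\nu=\sup\{\nu\ge\nu_0:\ J\text{ is nondecreasing on }[\nu_0,\nu]\}.$$
The *population estimator* is $m(\hat\nu)$. Its *bias* is $|m(\hat\nu)|$, read as $\limsup_{\nu\to\infty}|m(\nu)|$ when $\hat\nu=\infty$.

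For $G\in(0,\infty]$, the *maximum bias* $B_h(p,G)$ is the supremum of the bias over all $H$ supported in $\{|g|\le G\}$. The *breakdown point is zero* if $B_h(p,\infty)=\infty$ for every $p$, and is positive otherwise.

This estimator omits sampling noise, the constant $\epsilon$ and the clipping in $\Delta_i$. Section 4.3 treats the recursion (3) with all three present.

## 3. Previous work

### 3.1. Fixed degrees-of-freedom

**Overview.** The contamination model is due to Huber [3], and its optimal location bias is of order $p$. Existence and regularity of t-functionals with fixed $\nu$ are studied in [4, 5]. Their full-scatter versions have breakdown point at most $1/(\nu+d)$ [6, 7], which is small but positive. The t-momentum [2] brought the fixed-$\nu$ weights into stochastic optimization.

**Limitations.** These results do not say whether a data-driven $\nu$ stays small enough to reject the outliers.

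### 3.2. Estimated degrees-of-freedom

**Overview.** Lange, Little and Taylor [8] advocated estimating $\nu$ as a form of adaptive robustness. The closest theoretical work is that of Lucas [9]. He showed that estimating $\nu$ makes the influence functions of the scale and of $\nu$ unbounded, while that of the location stays bounded. Ng et al. [10] compare likelihood, adjusted-likelihood and Bayesian estimates of $\nu$, including simulations under contamination.

**Limitations.** An influence function describes one fixed outlier as its mass tends to zero. It does not determine the bias when the outliers depend on $p$ and occupy many scales. Moreover, a prior on $\nu$ fades with the sample size, whereas the surrogate of [1] modifies the gradient of every observation.

### 3.3. Contributions

To our knowledge, neither the maximum bias nor the breakdown point of these surrogates was known. Table 1 summarizes our results. They are distinct from the non-convergence examples for Adam [11, 12], which exploit the second-moment normalization. Here the failure lies in the first moment.

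**Table 1.** Population maximum bias for fixed $d$ and $\nu_0$, small $p$, and $pG^2\ge2$.

| Rule for $\nu$ | Maximum bias | Breakdown point |
|---|---|---|
| $\nu=\infty$ (ordinary mean) | $pG$ | zero |
| Fixed finite $\nu$ (classical; see Lemma A.2) | $O(p)$ | positive |
| $h_*+\kappa/\nu$ with $0<\kappa<1$ | $\Theta(\sqrt p)$ | positive |
| $h_1$, and AdaTerm for $d=1$ | $\Theta(\sqrt p\,\ln(pG^2))$ | zero |
| AdaTerm for $d\ge2$ | $\Theta\big(pG\,(pG^2)^{-1/(d+1)}\big)$ | zero |

## 4. Derivation of the maximum bias

### 4.1. The least favorable outliers

We first describe the mechanism informally. The ascent stops when $\Phi$ reaches $h(\nu)\approx\kappa/\nu$. Outliers that remain far away in units of the fitted scale make $\Phi$ large. An adversary therefore spreads the outliers over many magnitudes, so that the nearer ones inflate the scale and conceal the farther ones.

Throughout, let $X$ have density $x^{-2}$ on $[1,\infty)$. Place the outliers on the first axis, at a distance proportional to $X^{(1+\kappa)/2}$. Integration by parts then gives $\Phi\approx\kappa U_1$, while the scale equation forces $U_1=1/(\nu+d)$. Hence tails of index $2/(1+\kappa)$ are the heaviest that go undetected. Their mean is finite exactly when $\kappa<1$.

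### 4.2. Behavior analysis of the population estimator

**Assumption 4.1 (Regular surrogate).** The surrogate satisfies $h(\nu)=\kappa(\nu)/\nu+O(\nu^{-2})$, where $\kappa:[\nu_0,\infty)\to[\kappa_-,\kappa_+]\subset(0,\infty)$ is nondecreasing and is concave as a function of $\ln\nu$.

The surrogates $h_1$ and $h_{\rm A}$ are regular, with $\kappa\equiv1$ and $\kappa\equiv d$. For $x\ge1$, define
$$R(x)=\sqrt{\frac xp}\,\exp\Big(\frac12\int_{1/p}^{x/p}\frac{\kappa(\nu)}\nu\,d\nu\Big),\qquad \mathcal I(p,G)=p\int_1^\infty\frac{\min\{G,R(x)\}}{x^2}\,dx .$$

**Theorem 4.2.** *Under Assumption 4.1, there are $c,C>0$, depending only on $d,\kappa_-,\kappa_+$, and $p_0>0$, depending also on the surrogate and $\nu_0$, such that*
$$c\,\mathcal I(p,G)\le B_h(p,G)\le C\,\mathcal I(p,G)\qquad\text{for all }p\le p_0\text{ and }G\in(0,\infty].$$
*The upper bound also holds for every surrogate with $h(\nu)\le\kappa(\nu)/\nu+O(\nu^{-2})$.*

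**Corollary 4.3 (Breakdown threshold).** *A regular surrogate has a positive breakdown point if and only if*
$$\int_{\nu_0}^\infty\nu^{-3/2}\exp\Big(\frac12\int_{\nu_0}^\nu h\Big)\,d\nu<\infty.\tag{4}$$
*If $\kappa$ is constant, $p\le p_0$ and $pG^2\ge2$, then, up to constants depending on $d$ and $\kappa$,*
$$B_h(p,G)\asymp\begin{cases}\sqrt p,&\kappa<1,\\ \sqrt p\,\ln(pG^2),&\kappa=1,\\ p^{\kappa/(\kappa+1)}\,G^{(\kappa-1)/(\kappa+1)},&\kappa>1.\end{cases}$$
*In particular, $h_1$ and $h_{\rm A}$ have breakdown point zero for every $d\ge1$ and $k_0\ge1$.*

The test also resolves the neighborhood of the threshold. For $\kappa(\nu)=1-a/(2a+\ln\nu)$ with $a>0$, the breakdown point is positive exactly when $a>2$.

The next result has explicit constants and covers noise ratios up to 10%.

**Theorem 4.4 (Sparse outliers).** *Let $h=h_{\rm A}$ and $p\le1/10$. Suppose that the outliers vanish outside a fixed set of $j$ coordinates and have entries bounded by $G$ in absolute value, where*
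$$j\,\ln\big(22(1+G^2)\big)\le 2d/5 .$$
*Then $\hat\nu=\infty$, and $m(\nu)$ converges to the contaminated mean $pE_Hg$.*

With unit noise and $d\ge452j$, the condition covers every finite single-precision value. The theorem holds however small $p$ is, including ratios at which a fixed $\nu$ keeps the bias bounded.

These three results are proved in Appendix A.

### 4.3. Behavior analysis of the recursion

**Theorem 4.5.** *Fix $d\ge1$, $\mu\in\mathbb R^d$, $\epsilon>0$, $k_0\ge1$ and an initial state with $v_i\ge\epsilon^2$ and $k\ge k_0+\epsilon$. For every sufficiently small $p>0$ and every $b>0$, there are a law $H$ with bounded support and a number $T>0$ with the following property. If (3) is run on independent gradients from $(1-p)\mathcal N(\mu,I_d)+pH$, then*
$$\lim_{\beta\to1}\ \Pr\Big(m_{t,1}>b\ \text{ for all }\ \tfrac T{1-\beta}\le t\le\tfrac{2T}{1-\beta}\Big)=1 .$$

When $\mu_1<0$, the update of the first parameter has the wrong sign throughout this interval.

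**Proposition 4.6.** *Fix $\beta\in(0,1)$ and $k_0\ge1$. Suppose that the mini-batches are drawn i.i.d. from a finite collection, and that their losses are continuously differentiable on a compact convex set onto which the iterates are projected. If the learning rate tends to zero, then almost surely*
$$k_t/t\to(1-\beta)(1+\epsilon)/\bar w\qquad\text{and}\qquad\rho_t\to1 .$$

Thus the weights converge to those of the ordinary moving average, whatever fraction of the dataset is corrupted. Both results are proved in Appendix B.

## 5. Discussion

### 5.1. Repairing the surrogate

Removing the factor $d$ does not restore a positive breakdown point, because $h_1$ also fails (4). The cause is the inequality $\psi(x)\ge\ln x-1/x$, whose correction term is asymptotically twice the true one.

The standard bounds $-\frac1{12x^2}<\psi(x)-\ln x+\frac1{2x}<0$ give instead
$$h(\nu)=\frac d{\nu(\nu+d)}+\frac1{3\nu^2}.$$
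This surrogate contains no special functions, and its population maximum bias is $O(\sqrt p)$ by Theorem 4.2. To encourage larger values of $\nu$, as intended in [1], one may add $\kappa/\nu$. The breakdown point stays positive precisely when $\kappa<1$, a limit that does not grow with $d$.

### 5.2. Gap between the analysis and practice

Our upper bounds concern the population estimator, and we do not prove that a repaired recursion tracks it. Theorem 4.5 takes $\beta\to1$, and Proposition 4.6 gives no useful bound on the time needed to lose robustness. These results are therefore compatible with the gains reported in [1] for finite runs at $\beta=0.9$.

The outliers also inflate $v$. An unbounded bias in $m$ thus controls the sign of the normalized step, but need not make that step large.

## 6. Conclusion

We determined, up to constants, the population maximum bias of regular degrees-of-freedom surrogates under small contamination of a Gaussian law. An integral test separates bounded bias from breakdown. AdaTerm's digamma bound lies exactly at the critical coefficient, and its dimension correction raises the dependence on the outlier magnitude to $G^{(d-1)/(d+1)}$. Finite-time guarantees for a repaired recursion at fixed $\beta$ remain open.

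## Appendix A. Proof of the bias bounds

Constants $c,C>0$ may change between occurrences and depend only on $d,\kappa_-,\kappa_+$. Put
$$V=\max_iv_i,\qquad \bar r=E_0r=\sum_i\frac{1+m_i^2}{\nu v_i}.$$
A *stationary point at $\nu$* is a critical point of $\ell(\cdot,\cdot,\nu)$, that is, a solution of
$$E[\rho(g-m)]=0,\qquad U_i=\frac1{\nu+d}\quad(1\le i\le d).$$
At such a point,
$$U=\frac1{k+1},\quad Ew=1,\quad m=E[wg],\quad \Phi=A-\ln\big(1+\tfrac1k\big)\le A-U.\tag{5}$$

### A.1. Preliminary

**Lemma A.1.** *For all $m,v,\nu$:*

*(a) $E_0[\rho r]\ge\frac2\pi\,\bar r/(1+\bar r)$ and $E_0[\rho r_i]\ge\frac2\pi\,E_0r_i/(1+\bar r)$.*

*(b) $E_0[rf^2]\le3\bar r\,E_0f^2$ for every affine function $f$ of $g$. In particular, $E_0r^2\le3\bar r^2$.*

*(c) $E_0[\rho(g_i-m_i)]=-\omega_im_i$ for some $\omega_i\ge c/(1+\bar r)$.*

*Proof.* Let $\gamma$ be the standard normal density, and let $\xi$ be standard normal.

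(a) Put $a(t)=E|\xi-t|$. Since $a'(t)/t=t^{-1}\int_0^t2\gamma$ decreases on $t>0$, the function $a(\sqrt{\cdot}\,)$ is concave. Hence $a(t)\ge Ea(t\xi)=\sqrt{2(1+t^2)/\pi}$, which gives $(E_0\sqrt{r_i})^2\ge\frac2\pi E_0r_i$. Convexity of the norm then gives $(E_0\sqrt r)^2\ge\frac2\pi\bar r$. Finally, Cauchy–Schwarz gives $(E_0\sqrt r)^2\le E_0[\rho r](1+\bar r)$, and likewise for $r_i$.

(b) Apply Cauchy–Schwarz to each $E_0[r_if^2]$, using $EY^4\le3(EY^2)^2$ for every Gaussian variable $Y$.

(c) By symmetry, assume $m_i>0$. The weight $\rho$ depends on $g_i$ only through $t=|g_i-m_i|$. With the expectation on the right taken over the other coordinates,
$$-E_0[\rho(g_i-m_i)]=E_0\int_0^\infty\rho\,t\,\gamma(t-m_i)\big(1-e^{-2tm_i}\big)\,dt .$$
Restrict to $t\in[m_i+1,m_i+2]$ and $|g_l|\le1$ for $l\ne i$. There $r\le5\bar r$, $\gamma(t-m_i)\ge\gamma(2)$, and $t(1-e^{-2tm_i})\ge(1+m_i)(1-e^{-2m_i})\ge m_i$. ∎

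By (c), if the outliers vanish in coordinate $i$, then $m_i=0$ at every stationary point.

**Lemma A.2.** *Every stationary point satisfies $\bar r\le7/k$, and hence $1+m_i^2\le7d\,v_i$. If $p$ is small enough in terms of $d$, then also*
$$|m|\le Cp\,E_H\min\{|g|,\sqrt{\nu V}\},\tag{6}$$
*and $V\le8$ whenever $p\nu\le1/4$.*

*Proof.* By Lemma A.1(a) and (5),
$$\frac{\bar r}{1+\bar r}\le\frac{\pi U}{2(1-p)}\le\frac7{4(k+1)}.\tag{7}$$
Thus $\bar r\le7/(4k-3)\le7/k$.

The location equation reads $(1-p)\omega_im_i=pE_H[\rho(g_i-m_i)]$, with $\omega_i\ge c$. Since $|g-m|^2\le\nu Vr$, we have $\rho|g-m|\le\min\{|g|,\sqrt{\nu V}\}+|m|$. Absorbing the resulting term $Cp|m|$ proves (6).

If $p\nu\le1/4$, the scale equation gives
$$v_i=E[w(g_i-m_i)^2]\le2(1+m_i^2)+p(\nu+d)v_i\le2(1+m_i^2)+v_i/2.$$
So $V\le4(1+|m|^2)$, while (6) gives $|m|^2\le CpV$. For small $p$, these imply $V\le8$. ∎

**Lemma A.3.** *The maximum defining $J$ is attained. For finite $\nu\in(\nu_0,\hat\nu]$, the function $J$ is nondecreasing on $[\nu_0,\nu]$, and every maximizer at $\nu$ has $\Phi\le h(\nu)$. If $\Phi<h$ at all stationary points with $\nu\ge\nu_0$, then $\hat\nu=\infty$.*

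*Proof.* Let $M=\max_i\ln_+((1+m_i^2)/v_i)$. We have $E_0\ln(g_i-m_i)^2\ge\ln(1+m_i^2)-C$ and $(1-p)(\nu+d)\ge3d/2$. So, for a constant $C_\nu$,
$$-2\ell\ge\sum_i(\ln v_i+M)+\tfrac d2M-C_\nu .$$
Since $\ln v_i+M\ge\ln(1+m_i^2)\ge0$, the superlevel sets of $\ell(\cdot,\cdot,\nu)$ are compact. The maximum is therefore attained.

For fixed $(m,v)$, the function $f(\nu)=\ell+\frac12\int_{\nu_0}^\nu(h-h_*)$ has $f'=(h-\Phi)/2$. Moreover,
$$|\partial_\nu\Phi|=|E[(w-1)\partial_\nu\ln w]|\le1/\nu .$$
Thus $f''$ is locally bounded, uniformly in $(m,v)$. As a supremum of such functions, $J$ is locally a convex function minus a quadratic. It is locally Lipschitz on $(\nu_0,\infty)$ and lower semicontinuous at $\nu_0$. In particular, its monotonicity extends to a finite endpoint $\hat\nu$.

For a maximizer at $\nu$, the function $f$ touches $J$ from below at $\nu$. If $f'(\nu)<0$, then $J$ is larger just to the left of $\nu$, which is impossible for $\nu\in(\nu_0,\hat\nu]$. Also, $J'(\nu)=f'(\nu)$ wherever $J$ is differentiable, which proves the last claim. ∎

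**Lemma A.4.** *For every $K$, there is $\delta>0$ such that, if $p\,(1+E_H\ln(1+|g|))\le\delta$, then $\Phi<h_*$ at every stationary point with $d\le\nu\le K$.*

*Proof.* Otherwise, take counterexamples with $\delta\to0$. By Lemma A.2, a subsequence converges to a stationary point for the pure Gaussian law with $m=0$ and $\Phi\ge h_*$.

At this point all $v_i$ are equal. Indeed, if $v_i<v_l$, the joint density of $(r_i,r_l)$ is larger at $(x,y)$ than at $(y,x)$ whenever $x>y$. This would give $U_i-U_l=E_0[\rho(r_i-r_l)]>0$.

We now use the sign-change argument of [13]. Under the t-distribution with the same parameters, the scores have mean zero, so $w$ has mean $1$ and $\chi$ has mean $h_*$. Under the Gaussian law, $w$ also has mean $1$, by (5).

The ratio of the Gaussian density of $r$ to its t-density is proportional to $e^{-\nu v_1r/2}(1+r)^{(\nu+d)/2}$. This ratio is strictly log-concave and tends to zero. Hence it exceeds $1$ exactly on a bounded interval of $r$, which corresponds to an interval of $w$.

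Subtract from the strictly convex function $w-1-\ln w$ its chord over that interval. The difference is negative inside the interval and positive outside, so its Gaussian mean is strictly smaller than its t-mean. The chord has the same mean under both laws. Therefore $\Phi<h_*$, a contradiction. ∎

### A.2. The outlier construction

**Lemma A.5.** *Let $q\ge0$ be bounded and measurable. Let $Z=\zeta(X)$, where $\zeta>0$ is locally absolutely continuous, $\zeta(1)\le z$, and*
$$0\le\frac{d\ln\zeta^2}{d\ln x}\le1+q(x)-x^{-1/2}\quad\text{a.e.}$$
*For $y>0$, $m_1\in\mathbb R$ and $\lambda\ge0$, put $r=(Z-m_1)^2/y$, $W=Z^2/(y+Z^2)$, $u=EW$ and $\Lambda=\max\{1,\lambda\}$. Then*
$$E\Big[\ln(1+r)-\frac{(1+\lambda)r}{1+r}\Big]\le\frac{z^2+5\Lambda^2m_1^2}y+E[(q(X)-\lambda)W]-\frac{u^{3/2}}6 .$$

*Proof.* Let $F(t)=\ln(1+t^2)-(1+\lambda)t^2/(1+t^2)$. Since $\Pr(X>x)=1/x$, Tonelli's theorem gives
$$E\ln\Big(1+\frac{Z^2}y\Big)=\ln\Big(1+\frac{\zeta(1)^2}y\Big)+E\Big[W\,\frac{d\ln\zeta^2}{d\ln x}(X)\Big].$$
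Consequently,
$$EF(Z/\sqrt y)\le z^2/y+E[(q(X)-\lambda)W]-E[X^{-1/2}W].\tag{8}$$

Next, $|F'(t)|=2|t|\,|t^2-\lambda|/(1+t^2)^2\le2\Lambda|t|/\sqrt{1+t^2}$, and $|t|/\sqrt{1+t^2}$ is 1-Lipschitz. With $\delta=|m_1|/\sqrt y$, it follows that
$$F\Big(\frac{Z-m_1}{\sqrt y}\Big)-F\Big(\frac Z{\sqrt y}\Big)\le2\Lambda\delta\sqrt W+\Lambda\delta^2\le\tfrac12X^{-1/2}W+(2\Lambda^2X^{1/2}+\Lambda)\delta^2 .$$
Take expectations, use $EX^{1/2}=2$, and add (8). The claim then follows from
$$E[X^{-1/2}W]\ge\sqrt{u/2}\,\big(u-\Pr(X>2/u)\big)=(u/2)^{3/2}\ge u^{3/2}/3.\qquad∎$$

### A.3. Lower bound in Theorem 4.2

Put $a=\min\{1,\kappa_-\}$, $z=\frac12\sqrt{a/p}$ and $q(x)=\kappa(x/(12p))$. Let $H$ be the law of $Ze_1$, where
$$Z=\min\Big\{G,\ z\exp\Big(\frac12\int_1^X\big(1+q(x)-x^{-1/2}\big)\frac{dx}x\Big)\Big\}.$$
Lemma A.5 applies to $Z$. We show that $\Phi<h$ at every stationary point.

At such a point $m_i=0$ for $i\ge2$, so $r=r_1$ for outliers. Set
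$$y=\nu v_1,\qquad \lambda=\kappa(\nu),\qquad \sigma=E_0r_1=(1+m_1^2)/y .$$
Outliers satisfy $\rho r\le2W+2m_1^2/y$. Hence $1/(2\nu)\le U_1\le2\sigma+2pu$, that is,
$$\sigma+pu\ge\frac1{4\nu}.\tag{9}$$

**Variation of $\kappa$.** For $\nu>\nu_0$, let $\eta\ge0$ be a supergradient of $t\mapsto\kappa(e^t)$ at $\ln\nu$. Since $\kappa$ is bounded, $\eta\to0$ as $\nu\to\infty$. With $N=12p\nu$, concavity gives $q(x)-\lambda\le\eta\ln(x/N)$. Because $0\le W\le1$,
$$E[W\ln(X/N)]\le E\ln_+(eX/N)-u\le e/N-u .$$
As $e/12<1/4$, (9) yields $pE[(q(X)-\lambda)W]\le\eta\sigma$.

**Large $\nu$.** For clean gradients we use
$$\ln(1+r)-\rho r-\lambda\rho r_1\le(\lambda+\tfrac12)r^2-\lambda r_1 ,$$
together with $E_0r^2\le C\nu^{-2}$ from Lemmas A.1(b) and A.2. For outliers we use Lemma A.5. By (5),
$$\Phi-\lambda U_1\le A-U-\lambda U_1\le\frac C{\nu^2}-\Big((1-p)\lambda-\frac a4-Cp-\eta\Big)\sigma-\frac{(pu)^{3/2}}6 .$$
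For small $p$ and large $\nu$, the coefficient in parentheses is at least $a/2$. By (9), one of $\sigma$ and $pu$ is at least $1/(8\nu)$. Therefore
$$\Phi\le\frac{\kappa(\nu)}\nu+\frac C{\nu^2}-\frac c{\nu^{3/2}}<h(\nu)\qquad(\nu\ge K),$$
where $K$ does not depend on $p$ or $G$.

**Small $\nu$.** We have $pE\ln(1+Z)\le p(\ln(1+z)+C)\to0$ as $p\to0$, uniformly in $G$. For small $p$, Lemma A.4 thus gives $\Phi<h_*\le h$ when $\nu\le K$.

**The resulting bias.** By Lemma A.3, $\hat\nu=\infty$. If the bias is infinite, there is nothing more to prove. Otherwise $m(\nu)$ is bounded as $\nu\to\infty$, and since $v_i\ge1/(7d)$, we have $w\to1$ pointwise.

In $m_1=E[wg_1]$, apply dominated convergence to the clean part and Fatou's lemma to the outliers. This gives $\liminf m_1(\nu)\ge pEZ$. Finally,
$$\int_1^x\big(q(t)-t^{-1/2}\big)\frac{dt}t\ge\int_{1/p}^{x/p}\frac{\kappa(\nu)}\nu\,d\nu-\kappa_+\ln12-2 .$$
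Hence $Z\ge c\min\{G,R(X)\}$, and $pEZ\ge c\,\mathcal I(p,G)$. ∎

### A.4. Upper bound in Theorem 4.2

Fix $H$ supported in $\{|g|\le G\}$. Let $p$ be small and put $\nu_1=1/(4p)>\nu_0$. We bound $|m(\nu)|$ for every finite $\nu\le\hat\nu$.

If $\nu\le\nu_1$, Lemma A.2 gives $|m(\nu)|\le Cp\min\{G,p^{-1/2}\}\le C\,\mathcal I(p,G)$.

Now let $\nu=x\nu_1\le\hat\nu$ with $x\ge1$. By Lemma A.3 and (5),
$$A\le h(\nu)+d/\nu\le C/\nu.\tag{10}$$

**Bound of the scale.** At $\nu_1$ we have $V\le8$, so (2) and (10) show that the maximal log-likelihood is at least $-C$. At $\nu$, the bounds $A\ge0$ and $v_i\ge1/(7d)$ give $2\ell\le C-\ln V$. The inequality $J(\nu)\ge J(\nu_1)$ therefore yields
$$\ln V\le C+\int_{\nu_1}^{x\nu_1}(h-h_*)\le C+\int_{1/p}^{x/p}\frac{\kappa(t)}t\,dt ,$$
where the last step uses that $\kappa$ is nondecreasing and $p$ is small. Thus $\sqrt{\nu V}\le CR(x)$.

**Bound of the outlier tail.** On $\{r\le1\}$, Lemma A.2 gives $|g|\le|m|+\sqrt{\nu V}\le C_1R(x)$ for a constant $C_1\ge1$. By (10), the event $\{r>1\}$ has $P$-probability at most $C/\nu=4Cp/x$. Hence
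$$H\big(|g|>C_1R(x)\big)\le C/x .$$
The same bound holds with any $x'\in[1,x]$ in place of $x$, because $x'\nu_1\le\hat\nu$. Since $R$ is continuous and increasing,
$$H(|g|>t)\le C\Pr\big(C_1R(X)>t\big)\qquad\text{for }0\le t\le C_1R(x).$$

**Bound of the location.** Substituting into (6),
$$|m(\nu)|\le Cp\int_0^{\min\{G,\,C_1R(x)\}}H(|g|>t)\,dt\le Cp\,E\min\{G,C_1R(X)\}\le C\,\mathcal I(p,G).\qquad∎$$

### A.5. Proof of Corollary 4.3

The substitution $\nu=x/p$ shows that $\mathcal I(p,\infty)$ is finite exactly when (4) holds. Also, $B_h(p,\infty)$ is nondecreasing in $p$, since $H$ may contain a Gaussian component. Theorem 4.2 now gives the test.

For constant $\kappa$, we have $R(x)=p^{-1/2}x^{(1+\kappa)/2}$. With $x_G=(pG^2)^{1/(1+\kappa)}$,
$$\mathcal I(p,G)=\sqrt p\,\Big(\int_1^{x_G}x^{(\kappa-3)/2}\,dx+x_G^{(\kappa-1)/2}\Big),$$
which yields the three cases. ∎

### A.6. Proof of Theorem 4.4

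Consider a stationary point, so that $U=1/(k+1)\le1/2$. The coordinates of $m$ outside the given set vanish. Since $(g_i-m_i)^2\le(1+g_i^2)(1+m_i^2)$, outliers satisfy $r\le(1+G^2)\bar r\le7(1+G^2)$.

The scale equations for the $j$ coordinates give $pE_H[\rho r]\le jU/d$. Using $\ln(1+r)\le\rho r\,(1+\ln(1+r))$, we obtain
$$pE_H\ln(1+r)\le\frac{jU}d\ln\big(22(1+G^2)\big)\le0.4\,U .$$
For the clean part, Jensen's inequality and (7) give
$$(1-p)E_0\ln(1+r)\le-(1-p)\ln\Big(1-\frac{\pi U}{2(1-p)}\Big)\le-0.9\ln(1-1.75\,U),$$
because the middle expression increases with $p$.

Now $h_{\rm A}=2U/(1-U)-U$ and $\Phi=A+\ln(1-U)$. Hence
$$h_{\rm A}-\Phi\ge\Psi(U):=\frac{2U}{1-U}-1.4\,U-\ln(1-U)+0.9\ln(1-1.75\,U).$$
The coefficient of $U^n$ in $\Psi$ is $0.025$ for $n=1$, and $(2n+1-0.9\cdot1.75^n)/n$ for $n\ge2$. It is positive for $n\le4$ and negative for $n\ge5$. Thus $\Psi(U)/U^4$ decreases on $(0,1/2]$. Since $\Psi(1/2)=1.3-1.7\ln2>0$, we conclude that $\Phi<h_{\rm A}$.

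Lemma A.3 gives $\hat\nu=\infty$. The vector $m(\nu)=E[wg]$ is bounded by $2E|g|$, so $w\to1$ pointwise. Dominated convergence gives $m(\nu)\to Eg=pE_Hg$. ∎

## Appendix B. Proofs for the recursion

### B.1. Preliminary

Let $D=kr$ and $x=(D-1)/(k+1)$, so that $\chi=\ln(1+x)-x/(1+x)$. This function is at most $x^2/(1+x)$, and is at most $x/4$ when $x\ge0$. Therefore
$$\chi\le\frac{(D-1)^2}{k(k+1)},\qquad \chi\le\frac D{4(k+1)}+\frac1{k(k+1)}.\tag{11}$$

For Theorem 4.5, translate the gradients and the initial $m$ so that $\mu=0$. We first take untruncated outliers $Ze_1$ with
$$Z=X\exp(X^{-1/2}-1).$$
Lemma A.5 applies with $z=1$ and $q\equiv1$. Moreover $X/e\le Z\le X$, so $EZ=\infty$.

The mean dynamics of (3) are
$$\dot m=E[\rho(g-m)],\quad \dot v_i=E[\rho(s_i+\Delta_i-v_i)],\quad \bar w\dot k=(k-k_0)(h_{\rm A}-\Phi)+\epsilon(1+\Phi).\tag{12}$$
On compact sets of states, the integrands and their Lipschitz constants are $O(\ln(2+|g|))$. The vector field is therefore locally Lipschitz, and it is affine in $p$.

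The flow preserves $v_i\ge\epsilon^2$ and $k\ge k_0+\epsilon$. It exists for all time, since $\bar w\dot k\le2+\epsilon$, $\dot v_i\le2\nu v_i+\epsilon^2$ and $|\dot m_i|\le\sqrt{\nu v_i}$.

We use $0\le\Delta_i\le\epsilon^2+s_i$ repeatedly. The bound $\Delta_i\ge s_i/k-rv_i$ gives
$$\dot v_i/v_i\ge(\nu+d)U_i-1.\tag{13}$$

### B.2. Proof of Theorem 4.5

**Step 1: the clean flow reaches large $k$.** Let $p=0$. By Lemma A.1(c), each $|m_i|$ is nonincreasing. Hence $\bar r$ is bounded, and $m\to0$ exponentially.

Suppose that $|m|^2\le0.01$ and that the smallest scale $v_i$ is at most $0.255$. Lemma A.1(a) gives
$$(\nu+d)U_i\ge\frac2\pi\cdot\frac{k+1}{0.255k+1.01}\ge1.006 .$$
By (13), eventually every $v_i$ is at least $0.255$, and then $ED\le4$. Now (11) gives $\Phi\le1/k<h_{\rm A}$. So $\dot k\ge\epsilon/\bar w$, and $k\to\infty$. The scales remain bounded, since $E\rho\ge1/5$ and $\dot v_i\le3+\epsilon^2-v_i/5$.

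Thus, for any $K$, there is a time at which
$$k>2K,\qquad 16m_i^2<\tfrac14<v_i<k\quad\text{for all }i.\tag{14}$$
By continuous dependence, (14) holds at that time for all sufficiently small $p$. We take $K\ge1000$ as specified in Step 3, and then take such a $p\le0.01$. From this time on, let $\bar k$ be the running maximum of $k$.

**Step 2: bounds in a trapping region.** Define
$$\mathcal R=\{k\ge K,\ \ v_i\ge\tfrac14\text{ and }v_i\ge16m_i^2\text{ for all }i\}.$$
In $\mathcal R$ we have $\bar r\le5/K$. Since $\rho\ge1-r$, Lemma A.1(b) gives $E[\rho f^2]\ge0.97\,E_0f^2$ for every affine $f$.

On the face $v_i=1/4$, this implies $\dot v_i\ge0.97-1/4>0$. On the face $v_i=16m_i^2$,
$$\dot v_i-32m_i\dot m_i\ge E\big[\rho\big((g_i-17m_i)^2-272m_i^2\big)\big]\ge0.97(1+289m_i^2)-272m_i^2>0 .$$
The flow can therefore leave $\mathcal R$ only through $k=K$.

Next, $\rho s_i\le2m_i^2+2\min\{g_i^2,\nu v_i\}$ and $E\min\{Z^2,y\}\le2\sqrt y$. In $\mathcal R$ it follows that
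$$\dot v_i\le4+\epsilon^2+8\sqrt{\nu v_i}-v_i/2 .$$
Together with (14), this gives $v_i\le C_2\bar k$, where $C_2\ge1$ depends only on $d$ and $\epsilon$.

Finally, let $f(r)=\ln(1+r)-2r/(1+r)$. Then $f(r)\le-r+2r^2$ and $f'\le1$. Lemma A.1(b) gives $E_0f\le-\bar r+6\bar r^2$. Lemma A.5 with $\lambda=1$ gives
$$E_Hf\le\frac{1+5m_1^2}{\nu v_1}+\sum_{i\ge2}\frac{m_i^2}{\nu v_i}\le5\bar r .$$
Hence $Ef\le0$, that is, $A\le2U$ throughout $\mathcal R$.

**Step 3: the degrees-of-freedom diverge.** By (1), $\Phi\le1/(2k^2)+U$ in $\mathcal R$, so $h_{\rm A}-\Phi\ge1/k-U$. Put $L=d^{-1}\sum_i\ln v_i$. By (13), $\dot L\ge(k+1)U-1$.

Let $Q$ be a primitive of $\bar w(k+1)/(k-k_0)$, so that $Q'\ge1$. Combining these inequalities with (12),
$$\frac d{dt}\big(Q(k)+L\big)\ge(k+1)\Big(\frac1k-U\Big)+(k+1)U-1=\frac1k .\tag{15}$$
We also have $-\ln4\le L\le\ln(C_2\bar k)$. Comparing the current time with a time at which $\bar k$ was attained gives
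$$k\ge\bar k-\ln(4C_2\bar k).$$
Choose $K$ so that $\ln(4C_2x)<x/2$ for all $x\ge2K$. Then $k>\bar k/2>K$, and the flow never leaves $\mathcal R$.

If $\bar k$ were bounded, $Q(k)+L$ would be bounded above, contradicting (15). Thus $\bar k\to\infty$, and so $k\to\infty$.

**Step 4: the first moment diverges.** By Lemma A.1(c), $\dot m_1>0$ whenever $m_1\le0$. Hence $m_1$ is bounded below. In general,
$$\dot m_1\ge pE_H[\rho Z]-1-|m_1| .$$
In $\mathcal R$, outliers satisfy $r\le4(Z-m_1)^2/\nu+1/(16k)$. Since $EZ=\infty$, monotone convergence shows that $E_H[\rho Z]\to\infty$ as $k\to\infty$, uniformly for $m_1$ in any bounded interval. Therefore $m_1\to\infty$.

**Step 5: truncation and sampling.** Choose $T>0$ such that $m_1>b+2$ at all times from $T$ on. Replace $Z$ by $\min\{Z,G\}$. As $G\to\infty$, the vector field converges locally uniformly, because $E\ln(2+Z)<\infty$. For some finite $G$, the truncated flow thus has $m_1>b+1$ on $[T,2T]$. Let $H$ be the corresponding outlier law.

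We finish with the standard averaging argument [14]. Stop the recursion (3) when it leaves a compact neighborhood of this trajectory. Until then, it is the Euler scheme for (12) with step $1-\beta$, plus martingale differences of variance $O((1-\beta)^2)$.

By Doob's inequality, the largest martingale sum over $2T/(1-\beta)$ steps is $O(\sqrt{1-\beta})$ in $L^2$. Grönwall's inequality then shows that the recursion converges to the flow in probability, uniformly on the rescaled interval $[0,2T]$. ∎

### B.3. Proof of Proposition 4.6

All gradient entries are bounded by some $G$. So are the entries of $m_t$, which starts at zero in [1]. Hence $D_t\le D_*:=\max\{1,4G^2/\epsilon^2\}$ and $\rho_t\ge1/(1+D_*)$. The scales stay in $[\epsilon^2,8G^2+\epsilon^2]$, so the parameter increments tend to zero.

For every $n$, there are almost surely arbitrarily late runs of $n$ identical mini-batches. By uniform continuity, all gradients in a sufficiently late run lie within $\epsilon/4$ of the first one in the maximum norm.

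After $n_0$ steps of such a run, where $n_0$ depends only on $G,\epsilon,\beta$, the moment lies within $\epsilon/2$ of that first gradient. For the rest of the run, $D_t\le1$. By (11), each of these steps has $\chi\le h_{\rm A}$, and so increases $k$ by at least $(1-\beta)\epsilon/\bar w$. Taking $n$ large shows that $k_t\ge D_*^2$ at some time, almost surely.

Whenever $k\ge D_*^2$, (11) gives $\chi\le D_*^2/(k(k+1))\le h_{\rm A}$ for every possible gradient. From that time on, $k_t$ therefore increases to infinity.

It follows that $k_t\chi_t\to0$ and $(k_t-k_0)h_{\rm A}\to1$. The increments of $k$ in (3) thus converge to $(1-\beta)(1+\epsilon)/\bar w$. Finally, $\rho\ge k/(k+D_*)\to1$. ∎
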